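# Last-iterate residual rates, sharp for power-law parameters, for split variational inclusion and finitely many fixed point problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the viscosity method of Husain, Khairoowala and Asad for a split variational inclusion and finitely many nonexpansive mappings in real Hilbert spaces. We assume that a common solution exists and that the relaxation parameters stay away from degenerate values. Besides strong convergence, we obtain bounds on the residual of every constraint at the last iterate. They are independent of the dimension and require no error bound.

Suppose that the viscosity coefficients follow the power law $m^{-p}$, where $0<p\le1$ and the leading constant is large enough if $p=1$. If the other parameters change by $O(m^{-q})$ per step, then the residual is $O(m^{-\kappa})$ with
$$\kappa=\min\{p/2,\ \max\{q/4,\ q/2-p/4\}\}.$$
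For two or more mappings, this exponent is optimal in the worst case for every $q\ge0$. With the same viscosity coefficients, stationary random parameters give the exponent $p/2$ in root mean square. For data derived from convex functions, a positive exponent holds with no condition on the increments.

Keywords: Split variational inclusion problem, Nonexpansive mapping, Viscosity method, Last-iterate rate, Lower bound

2020 MSC: 47H09, 47J25, 49J40

## 1 Introduction

Let $\mathbb H_1,\mathbb H_2$ be real Hilbert spaces, let $\mathbb A:\mathbb H_1\to\mathbb H_2$ be bounded and linear, and let $B_k$ be a maximal monotone operator on $\mathbb H_k$ for $k=1,2$. The split variational inclusion problem, a special case of a problem of Moudafi [14], asks for a point of
$$\Omega=\{x\in\mathbb H_1:\ 0\in B_1x,\ 0\in B_2(\mathbb Ax)\}.$$
Fix $\lambda>0$ and put $J_k=(I+\lambda B_k)^{-1}$. Byrne et al. [5] approached this problem through the iteration
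$$x_{m+1}=J_1(x_m+\delta\mathbb A^*(J_2-I)\mathbb Ax_m).$$
Kazmi and Rizvi [10] added a viscosity step and one nonexpansive mapping. Zhou and Wang [19] treated nonexpansive mappings $S_1,\dots,S_N$ through products of the relaxations $S_i^m=(1-\delta_m^i)I+\delta_m^iS_i$.

In 2023, Husain, Khairoowala and Asad [9] combined these ideas in the scheme
$$\begin{cases}v_m=J_1(x_m+\delta_m\mathbb A^*(J_2-I)\mathbb Ax_m),\\ w_m=\gamma_mx_m+(1-\gamma_m)S_N^m\cdots S_1^mv_m,\\ x_{m+1}=\alpha_m\beta g(x_m)+\sigma_mx_m+((1-\sigma_m)I-\alpha_m\mu\mathbb D)w_m,\end{cases}\tag{1.1}$$
where $g$ is Lipschitz and $\mathbb D$ is strongly positive. Their Theorem 3.1 asserts strong convergence, without a rate, to a point of
$$\mathcal J=\Omega\cap\bigcap_{i=1}^N\operatorname{Fix}S_i.$$
It takes a constant step in $(0,\|\mathbb A\|^{-2})$, keeps $\sigma_m,\gamma_m$ away from $0$ and $1$, and requires the increments of $\gamma_m$ and $\delta_m^i$ to tend to zero. The proof also uses that $\mathbb D$ is self-adjoint and that the cluster points of $\delta_m^i$ lie in $(0,1)$. Example 4.1 shows that a restriction of the latter kind is needed.

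It is known that strong convergence of such methods needs no condition on the increments; see Maingé [13] and Cegielski, Reich and Zalas [6]. Less is known about rates. The distance to the limit admits no uniform rate, so we consider the residual
$$\mathcal R(x)=\|x-J_1x\|+L^{-1/2}\|\mathbb Ax-J_2\mathbb Ax\|+\sum_{i=1}^N\|x-S_ix\|,\tag{1.2}$$
where $L>0$ and $L\ge\|\mathbb A\|^2$. It vanishes exactly on $\mathcal J$.

For one fixed nonexpansive mapping, Sabach and Shtern [16] and Lieder [12] proved residual bounds of order $1/m$. Applied to a fixed product, such bounds give order $m^{-1/2}$ for (1.2). Rates with variable parameters appear in Firmino and Leuştean [8] and Dumitru and Leuştean [7]. The standard argument for such rates estimates $d_m=\|x_{m+1}-x_m\|$ by
$$d_{m+1}\le(1-\eta\alpha_{m+1})d_m+O(\text{parameter increments}),\tag{1.3}$$
and needs increments that are summable or $o(\alpha_m)$. Barros et al. [2] obtain rates for varying operators under a Hölder error bound. Reich and Zalas [15] obtain polynomial estimates for projections onto subspaces in a fixed cyclic order.

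In this paper, we determine how the last-iterate residual of (1.1) depends on the speed at which the parameters vary. Our first bound tends to zero whenever the increments of the step and of the $\delta_m^i$ do, so it applies under the hypotheses used in [9]. For power-law $\alpha_m$ of order $m^{-p}$ and increments $O(m^{-q})$, we obtain the exponent $\kappa$ of the abstract and prove it optimal for $N\ge2$. By comparison, (1.3) gives no decay for $q\le p$ and the exponent $\frac12\min\{p,q-p\}$ for $q>p$. The improvement is strict for all $0<q<2p$.

We also treat stationary random parameters and problems of potential type, where the increments need not tend to zero. To our knowledge, these rates for variable parameters and the matching lower bounds are new. The strong convergence statement is included for completeness and is not claimed as new.

## 2 Preliminaries

Throughout, $\mathcal J\neq\emptyset$ and $a\in(0,\frac14]$ is fixed. A mapping $J$ is firmly nonexpansive if $\|Jx-Jy\|^2\le\langle Jx-Jy,x-y\rangle$, or equivalently if $2J-I$ is nonexpansive. In that case $I-J$ is firmly nonexpansive too. The everywhere defined firmly nonexpansive mappings are exactly the resolvents of maximal monotone operators.

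If $S$ is nonexpansive, $t\in[0,1]$ and $Q=(1-t)I+tS$, then
$$\|Qx-Qy\|^2\le\|x-y\|^2-t(1-t)\|(x-Sx)-(y-Sy)\|^2.\tag{2.1}$$
These facts can be found in [3].

**Lemma 2.1** ([3]). *If $S$ is nonexpansive, $x_m\rightharpoonup x$ and $x_m-Sx_m\to0$, then $Sx=x$.*

**Lemma 2.2** ([18]). *Let $s_m\ge0$ and $s_{m+1}\le(1-t_m)s_m+t_mb_m$, where $t_m\in[0,1]$, $\sum t_m=\infty$ and $\limsup b_m\le0$. Then $s_m\to0$.*

**Lemma 2.3** ([3]). *If $h$ is convex and $\nabla h$ is $\ell$-Lipschitz, then*
$$\frac1{2\ell}\|\nabla h(y)-\nabla h(u)\|^2\le h(y)-h(u)-\langle\nabla h(u),y-u\rangle\le\frac\ell2\|y-u\|^2.$$
*In particular, $\|\nabla h\|^2\le2\ell h$ if $\min h=0$.*

Put
$$S_0=I-\tfrac2L\mathbb A^*(I-J_2)\mathbb A,\qquad S_{N+1}=2J_1-I.$$
Both are nonexpansive, because $I-J_2$ and $J_1$ are firmly nonexpansive. A *sweep* is a product, in any order, of the factors
$$Q_i=(1-t_i)I+t_iS_i,\qquad t_i\in[a,1-a],\quad 0\le i\le N+1.$$
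The mapping $T_m:x_m\mapsto S_N^m\cdots S_1^mv_m$ in (1.1) has this form, with $t_0=\delta_m^0:=\delta_mL/2$ and $t_{N+1}=\frac12$.

Write $\mathcal R=\sum_{i=0}^{N+1}r_i$, where $r_0$ and $r_{N+1}$ are the terms of (1.2) containing $J_2$ and $J_1$, respectively. Each $r_i$ is $2$-Lipschitz, and $\|x-S_ix\|\le2r_i(x)$. In this section, the positive constants $c,C$ depend only on $a$ and $N$.

**Lemma 2.4.** *Let $T$ be a sweep, $x,y\in\mathbb H_1$ and $z\in\mathcal J$. Then:*

(i) $\|Tx-Ty\|^2\le\|x-y\|^2-c\|(x-Tx)-(y-Ty)\|^2$.

(ii) $\|Tx-z\|^2\le\|x-z\|^2-c\,\mathcal R(x)^2$.

(iii) $\|x-Tx\|\le2\mathcal R(x)$. *If $T'$ is a sweep in the same order whose parameters differ from those of $T$ by at most $\omega$, then $\|Tx-T'x\|\le C\omega\mathcal R(x)$.*

**Proof.** For (i), add (2.1) over the factors and use the Cauchy–Schwarz inequality.

Let $u_i$ be the point at which $Q_i$ is evaluated in computing $Tx$. Then
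$$\|Q_iu_i-z\|^2\le\|u_i-z\|^2-a^2r_i(u_i)^2.$$
For $i\ge1$ this follows from (2.1). For $i=0$, expanding the square and using the firm nonexpansiveness of $I-J_2$ gives a decrease of at least $4t_0(1-t_0)r_0(u_0)^2$. Moreover $\|x-u_i\|\le2\sum_kr_k(u_k)$, so $\mathcal R(x)\le C\sum_kr_k(u_k)$. Summation proves (ii).

For nonexpansive $Q$ we have $\|x-QQ'x\|\le\|x-Qx\|+\|x-Q'x\|$. Hence $\|x-Tx\|$ and all $\|x-u_i\|$ are at most $2\mathcal R(x)$. Changing $t_i$ by at most $\omega$ therefore changes $Tx$ by at most $\omega\|u_i-S_iu_i\|\le C\omega\mathcal R(x)$. Changing the parameters one at a time proves (iii). □

**Definition 2.5.** The problem is *of potential type* if $B_1,B_2$ are subdifferentials of proper lower semicontinuous convex functions and $S_i=I-\nabla h_i$ for $1\le i\le N$, where $h_i$ is convex and $\nabla h_i$ is $2$-Lipschitz.

This covers split feasibility and split minimization problems in which the $S_i$ are projections or proximal mappings.

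**Lemma 2.6.** *For a problem of potential type there is a function $f\ge0$, vanishing on $\mathcal J$, such that $\mathcal R^2\le Cf$ and every sweep satisfies*
$$\|Tx-y\|^2\le\|x-y\|^2-cf(x)+Cf(y)\qquad\forall\,x,y\in\mathbb H_1.$$

**Proof.** We have $I-J_k=\nabla\psi_k$, where $\psi_k$ is a multiple of a Moreau envelope [3]. Since $\mathcal J\ne\emptyset$, we may normalize $\psi_1,\psi_2,h_1,\dots,h_N$ to have minimum $0$. Put
$$h_0=\tfrac2L\psi_2\circ\mathbb A,\qquad h_{N+1}=2\psi_1,\qquad f=\sum_{i=0}^{N+1}h_i.$$
Then $S_i=I-\nabla h_i$ for all $i$, and $f=0$ on $\mathcal J$. Lemma 2.3, applied to $\psi_1,\psi_2,h_1,\dots,h_N$, gives $\mathcal R^2\le Cf$.

Fix $i$ and write $G=\nabla h_i(u)$ and $G'=\nabla h_i(y)$. By Lemma 2.3, and in particular $\|G\|^2\le4h_i(u)$,
$$\begin{aligned}\|Q_iu-y\|^2-\|u-y\|^2&\le t_i\big[2h_i(y)-2h_i(u)-\tfrac12\|G-G'\|^2+(1-a)\|G\|^2\big]\\&\le t_i\big[2h_i(y)-2ah_i(u)-\tfrac a2\|G\|^2+\langle G,G'\rangle\big]\\&\le-2a^2h_i(u)+(2+2/a)h_i(y).\end{aligned}$$
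Add these inequalities at the points $u=u_i$ of the previous proof. Lemma 2.3 also gives
$$h_i(x)\le2h_i(u_i)+2\|x-u_i\|^2,\qquad\|x-u_i\|^2\le C\sum_kh_k(u_k).$$
Thus $f(x)\le C\sum_kh_k(u_k)$, and the assertion follows. □

## 3 Main Result

Let $g:\mathbb H_1\to\mathbb H_1$ be $\rho$-Lipschitz. Let $\mathbb D$ be bounded, linear and self-adjoint, with $\langle\mathbb Dx,x\rangle\ge\bar\gamma\|x\|^2$. Let $\beta,\mu>0$ satisfy $\eta:=\mu\bar\gamma-\beta\rho>0$. Then $F=\mu\mathbb D-\beta g$ is Lipschitz and $\eta$-strongly monotone. Since $\mathcal J$ is nonempty, closed and convex, exactly one $\tilde x\in\mathcal J$ satisfies
$$\langle F\tilde x,\tilde x-z\rangle\le0\qquad\forall\,z\in\mathcal J.\tag{3.1}$$
Put $R=\max\{\|x_1-\tilde x\|,\|F\tilde x\|/\eta\}$, and let $\mathcal B$ be the closed ball of radius $R$ about $\tilde x$. We assume:

(C1) $0<\alpha_m\mu\|\mathbb D\|\le1-\sigma_m$, $\ \alpha_m\to0$ and $\sum\alpha_m=\infty$.

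(C2) $\sigma_m,\gamma_m\in[0,1-a]$, and $\delta_m^i\in[a,1-a]$ for $0\le i\le N$.

Since $\delta_m^0=\delta_mL/2$, the step may vary in any compact subinterval of $(0,2/L)$. Some statements also use:

(P) $\alpha_m=\zeta(m+m_0)^{-p}$, where $\zeta>0$, $m_0\ge0$, $0<p\le1$, and $\zeta\eta>1$ if $p=1$.

Define
$$\omega_m=\max_{0\le i\le N}|\delta_{m+1}^i-\delta_m^i|,\qquad\bar\omega_m=\max_{m/2\le j\le m}\omega_j,\qquad\bar\alpha_m=\frac1m+\max_{m/2\le j\le m}\alpha_j.$$

**Theorem 3.1.** Under the assumptions above, including (C1) and (C2), the sequence (1.1) has the following properties.

(a) It converges strongly to $\tilde x$.

(b) For every $m$, $\ \mathcal R(x_m)\le CR(\bar\alpha_m+\bar\omega_m)^{1/4}$.

(c) Suppose that (P) holds and that, for some $K>0$ and $q\ge0$,
$$\omega_m+|\sigma_{m+1}-\sigma_m|+|\gamma_{m+1}-\gamma_m|\le Km^{-q}\qquad\forall\,m.\tag{3.2}$$
Then $\mathcal R(x_m)\le CRm^{-\kappa(p,q)}$, where
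$$\kappa(p,q)=\begin{cases}q/4,&0\le q\le p,\\ q/2-p/4,&p\le q\le3p/2,\\ p/2,&q\ge3p/2.\end{cases}$$
If moreover $p<1$ and $q>3p/2$, then (3.1) holds approximately at $x_m$:
$$\sup_{z\in\mathcal J\cap\mathcal B}\langle Fx_m,x_m-z\rangle\le CR^2\big(m^{p-1}+m^{3p/2-q}+m^{-p}\big).\tag{3.3}$$

(d) If the problem is of potential type, then $\mathcal R(x_m)\le CR\,\bar\alpha_m^{\,\theta}$, where $\theta>0$ depends only on $a$ and $N$.

(e) If (P) holds and $\xi_m=(\sigma_m,\gamma_m,\delta_m^0,\dots,\delta_m^N)$ is a strictly stationary random sequence, then $\mathbb E\,\mathcal R(x_m)^2\le CR^2m^{-p}$.

The constant $C$ depends only on $a,N,\beta,\rho,\mu,\bar\gamma,\|\mathbb D\|$ and, where they are assumed, the numbers in (P) and (3.2). In (a), (d) and (e), the order of the $S_i^m$ may change with $m$. In (e), the order is then counted as part of $\xi_m$.

**Proof.** We proceed in six steps. The constants $c,C$ may change from line to line.

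**Step 1. Basic estimates.** Put $E_m=I-T_m$ and $\tau_m=(1-\sigma_m)(1-\gamma_m)\in[a^2,1]$. Then $x_{m+1}=\Phi_mx_m$, where
$$\Phi_m=I-\tau_mE_m-\alpha_mG_m,\qquad G_m=F-(1-\gamma_m)\mu\mathbb DE_m.\tag{3.4}$$
By (C1), $\|(1-\sigma_m)I-\alpha_m\mu\mathbb D\|\le1-\sigma_m-\alpha_m\mu\bar\gamma$. Hence (1.1) shows that $\Phi_m$ is $(1-\eta\alpha_m)$-Lipschitz. Since $\Phi_m\tilde x=\tilde x-\alpha_mF\tilde x$, it maps $\mathcal B$ into itself. Thus $x_m\in\mathcal B$, and we may assume $R>0$. On $\mathcal B$, the quantities $\|Fx\|$, $\|G_mx\|$ and $\mathcal R(x)$ are at most $CR$.

Write $\mathcal R_m=\mathcal R(x_m)$, $s_m=\|x_m-\tilde x\|^2$ and $\chi_m=\|E_mx_m\|\le2\mathcal R_m$. Let $z\in\mathcal J\cap\mathcal B$. Convexity and Lemma 2.4(ii) give
$$\|x_m-\tau_mE_mx_m-z\|^2\le\|x_m-z\|^2-c\mathcal R_m^2.$$
Also, $\langle G_mx_m,x_m-\tau_mE_mx_m-z\rangle$ differs from $\langle Fx_m,x_m-z\rangle$ by at most $CR\mathcal R_m$. Expanding the square and absorbing $C\alpha_mR\mathcal R_m$ by Young's inequality, we obtain
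$$\|x_{m+1}-z\|^2\le\|x_m-z\|^2-c\mathcal R_m^2-2\alpha_m\langle Fx_m,x_m-z\rangle+C\alpha_m^2R^2.\tag{3.5}$$
In particular,
$$s_{m+1}\le s_m-c\mathcal R_m^2+C\alpha_mR^2.\tag{3.6}$$
Since $s_m-\|T_mx_m-\tilde x\|^2\le2R\chi_m$, Lemma 2.4(ii) also gives
$$\mathcal R_m^2\le CR\chi_m.\tag{3.7}$$

**Step 2. Proof of (a).** We argue in the spirit of [6, 13]. By (3.5) and strong monotonicity,
$$s_{m+1}\le(1-\eta\alpha_m)s_m+\alpha_mb_m,\qquad b_m=2\langle F\tilde x,\tilde x-x_m\rangle-\frac{c\mathcal R_m^2}{\alpha_m}+C\alpha_mR^2.$$
Suppose that $b_m\ge\varepsilon>0$ along a subsequence. Then $\mathcal R_m\to0$ along it. A further subsequence converges weakly to some $z$, and its image under $\mathbb A$ converges weakly to $\mathbb Az$. Lemma 2.1 gives $z\in\mathcal J$. But then $\varepsilon\le2\langle F\tilde x,\tilde x-z\rangle$, contrary to (3.1). So $\limsup b_m\le0$, and Lemma 2.2 gives $s_m\to0$.

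**Step 3. Proof of (b).** We first show that the viscosity term affects $\chi_m^2$ only to second order; compare the estimates for inexact iterations in [4]. Let $u=E_mx_{m+1}-E_mx_m$. Lemma 2.4(i) gives
$$2\langle u,x_{m+1}-x_m\rangle\ge(1+c)\|u\|^2.$$
Substituting (3.4), we get
$$2\tau_m\langle u,E_mx_m\rangle\le-(1+c)\|u\|^2+C\alpha_mR\|u\|\le-\|u\|^2+C\alpha_m^2R^2.$$
As $a^2\le\tau_m\le1$, it follows that $\|E_mx_{m+1}\|^2\le\chi_m^2+C\alpha_m^2R^2$. By Lemma 2.4(iii),
$$\chi_{m+1}\le(\chi_m^2+C\alpha_m^2R^2)^{1/2}+C\omega_m\mathcal R_{m+1}.$$
For $X,Y,Z\ge0$ we have $((X+Y)^2+Z)^{1/2}\le(X^2+Z)^{1/2}+Y$. Induction therefore yields, for $k\le m$,
$$\chi_m\le\chi_k+CR\Big(\sum_{j=k}^{m-1}\alpha_j^2\Big)^{1/2}+C\sum_{j=k}^{m-1}\omega_j\mathcal R_{j+1}.\tag{3.8}$$

Put $\varepsilon=\bar\alpha_m+\bar\omega_m$, $n=\lceil1/(2\varepsilon)\rceil$ and $W=\{m-n+1,\dots,m\}$. Then $W\subset[m/2,m]$ and $n\varepsilon\le C$. Summing (3.6) gives $\sum_{j\in W}\mathcal R_j^2\le CR^2$. Hence some $k\in W$ has $\chi_k\le CR/\sqrt n$. By (3.8) and the Cauchy–Schwarz inequality,
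$$\chi_m\le CR\big(n^{-1/2}+\varepsilon\sqrt n\big)\le CR\sqrt\varepsilon.$$
Now (3.7) proves (b).

**Step 4. Proof of (c).** For $q\le p$, use (b). Let $q>p$, and put $p'=\min\{1,q-p/2\}$ and $d_m=\|x_{m+1}-x_m\|$. By (3.2), (3.4) and Lemma 2.4(iii),
$$\|\Phi_{m+1}x_m-\Phi_mx_m\|\le C\Big(\frac{\alpha_mR}m+m^{-q}\mathcal R_m\Big).$$
Since $m^{-q}\le Cm^{-p'}\sqrt{\alpha_m}$ and $\sqrt{\alpha_m}\,\mathcal R_m\le\alpha_mR+\mathcal R_m^2/R$, we obtain
$$d_{m+1}\le(1-\eta\alpha_{m+1})d_m+Cm^{-p'}\big(\alpha_mR+\mathcal R_m^2/R\big).\tag{3.9}$$
By (P), there is $\eta'\in(0,\eta)$ such that
$$(1-\eta\alpha_{m+1})(1+1/m)\le1-\eta'\alpha_m\quad\text{for all large }m.\tag{3.10}$$

Put $Y_m=m^{p'}d_m+C_1s_m/R$. For $C_1$ large enough, the negative term in (3.6) cancels the last term in (3.9). Using $s_m\le R^2$, we find for large $m$ that
$$Y_{m+1}\le(1-\eta'\alpha_m)Y_m+C\alpha_mR.$$
Thus $Y_m\le CR$, and so $d_m\le CRm^{-p'}$. By (3.4),
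$$\chi_m\le C(d_m+\alpha_mR)\le CRm^{-\min\{p,\,q-p/2\}},$$
and (3.7) gives the rate. Finally, (3.5) gives $\langle Fx_m,x_m-z\rangle\le2Rd_m/\alpha_m+C\alpha_mR^2$, which implies (3.3).

**Step 5. Proof of (d).** We adapt the suffix argument of Shamir and Zhang [17]; see also [1] for last-iterate bounds for smooth functions with a common minimizer. Define $n$ and $W$ as in Step 3, now with $\varepsilon=\bar\alpha_m$. By Lemma 2.6, convexity and (3.4), for $j\in W$ and $y\in\mathcal B$,
$$\|x_{j+1}-y\|^2\le\|x_j-y\|^2-c_0f(x_j)+C_0f(y)+C_1\varepsilon R^2,$$
where $c_0\le1\le C_0$ depend only on $a$ and $N$. With $\hat f=f+C_1\varepsilon R^2$, this implies
$$\|x_{j+1}-y\|^2\le\|x_j-y\|^2-c_0\hat f(x_j)+2C_0\hat f(y).\tag{3.11}$$

Let $Z_l=\sum_{j=m-l+1}^m\hat f(x_j)$ and $M=2C_0/c_0$. Summing (3.11) over $W$ with $y=\tilde x$ gives $Z_n\le CR^2$. Summing over the last $l$ indices with $y=x_{m-l+1}$ gives
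$$Z_l\le Ml\,(Z_l-Z_{l-1}),\qquad2\le l\le n.$$
Consequently
$$\hat f(x_m)=Z_1\le Z_n\prod_{l=2}^n\Big(1-\frac1{Ml}\Big)\le CR^2n^{-1/M}.$$
Since $\mathcal R^2\le Cf$, (d) holds with $\theta=1/(2M)$.

**Step 6. Proof of (e).** Let $x'_1=x_1$, and generate $x'_{m+1}$ from $x'_m$ with the parameters $\alpha_m$ and $\xi_{m+1}$. By stationarity, these satisfy (C1) and (C2) almost surely, and $x'_m$ has the same law as $x_m$.

The points $x_{m+2}$ and $x'_{m+1}$ are both produced with $\xi_{m+1}$. Hence $d'_m=\|x_{m+1}-x'_m\|$ satisfies
$$d'_{m+1}\le(1-\eta\alpha_{m+1})d'_m+CR\alpha_m/m.$$
By (3.10), $md'_m\le CR$. Therefore
$$\mathbb Es_m-\mathbb Es_{m+1}=\mathbb E\big(\|x'_m-\tilde x\|^2-\|x_{m+1}-\tilde x\|^2\big)\le CR^2/m.$$
Taking expectations in (3.6) proves (e). Steps 1, 2, 5 and 6 did not use a fixed order of the factors. □

The next theorem shows that all three branches of $\kappa$ are optimal.

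**Theorem 3.2.** Let $N\ge2$, $K>0$ and $q\ge0$, and let (P) hold with $\alpha_1\mu\bar\gamma\le\frac12$. There is $c>0$ with the following property. For every sufficiently large $m$, there are a problem with $\mathbb D=\bar\gamma I$ and $R>0$, and parameters satisfying (C1), (C2) and (3.2), such that
$$\mathcal R(x_m)\ge cRm^{-\kappa(p,q)},\qquad\|x_m-\tilde x\|\ge cR.$$
If $q\ge3p/2$, all parameters other than $\alpha_m$ can be taken constant. If $q<3p/2$, then also $\langle Fx_m,x_m-\tilde x\rangle\ge cR^2$.

**Proof.** We pass a unit vector along an orthonormal family with little loss, an idea familiar from divergent products of projections [11]. Here the motion comes from translations that cancel to first order when the relaxation parameters equal $\frac12$.

**Step 1. The problem.** Fix $\varphi\in C_c^\infty(0,1)$ with $\|\varphi\|_{L^2}=1$. We shall choose an integer $k\ge0$, numbers $\varepsilon_0,\dots,\varepsilon_k\in(0,1)$ with $\varepsilon_0\le\dots\le\varepsilon_{k-1}$, and lengths $\ell_0,\dots,\ell_{k-1}\ge2$.

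Let $X_0,\dots,X_k$ be copies of $L^2(\mathbb R)$, and write $\varphi_j(s)$ for $\varphi(\cdot-s)\in X_j$. Put $e_j=\varphi_j(0)$, and identify $\varphi_j(\ell_j)$ with $e_{j+1}$. Precisely, $\mathbb H_1$ is the orthogonal sum of the lines $\mathbb Re_0,\dots,\mathbb Re_k$ and of the orthogonal complements of these marked vectors in the spaces $X_j$. Thus $X_i\perp X_j$ if $|i-j|\ge2$. The projections of $y\in X_j$ onto $X_{j-1}$ and $X_{j+1}$ are $\langle y,e_j\rangle e_j$ and $\langle y,e_{j+1}\rangle e_{j+1}$.

Let $S_1$ translate $X_j$ to the right by $\varepsilon_j$ for each even $j$, and act as the identity on the orthogonal complement of these spaces. Define $S_2$ in the same way for odd $j$. Both are orthogonal operators. Take
$$S_i=I\ \ (i>2),\qquad J_1=\tfrac12(I+S_1^{-1}S_2^{-1}),\qquad\mathbb H_2=\mathbb H_1,\qquad\mathbb A=I,\qquad B_2=0.$$
The mapping $J_1$ is firmly nonexpansive, so it is the resolvent of a maximal monotone operator.

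Choose $g$ constant with $Fx=\mu\bar\gamma(x-e_0)$, and let $x_1=e_0$. A nontrivial translation of $L^2(\mathbb R)$ fixes only $0$. Hence $\mathcal J=\{0\}$ and $R=\mu\bar\gamma/\eta$.

At step $t$, take $\sigma_t=\gamma_t=\frac12$, and $\delta_t^i=\frac14$ for $i\notin\{1,2\}$. For $i=1,2$, take $\delta_t^i=\frac12+b_t^i$ with *controls* $b_t^i\in[0,\frac14]$.

**Step 2. The effect of one iteration.** Put $\Delta_i=S_i-I$ for $i=1,2$. Since $S_i^{-1}=I-\Delta_i+S_i^{-1}\Delta_i^2$, multiplying out the sweep gives
$$T_ty=y+b_t^1\Delta_1y+b_t^2\Delta_2y+O\Big(\max_{i,l}\|\Delta_l\Delta_iy\|\Big).\tag{3.12}$$
Let $\Gamma_j$ be the projection onto $X_j$ followed by the difference operator $u\mapsto u(\cdot-\varepsilon_j)-u$. Then $\Delta_1$ and $\Delta_2$ are the sums of the $\Gamma_j$ over even and odd $j$, respectively.

Let $j<k$ and $y=\varphi_j(s)$ with $0\le s\le\ell_j$. The projection formulas and the smoothness of $\varphi$ give $\|\Gamma_l\Gamma_iy\|\le C\varepsilon_l\varepsilon_i$. By disjointness of supports, a term with $\max\{i,l\}>j$ vanishes unless $\max\{i,l\}=j+1$ and $s>\ell_j-2$. In particular, $\Gamma_{j+2}\Gamma_{j+1}y=0$, because $\Gamma_{j+1}e_{j+1}$ is supported in $[0,2]$ and $\ell_{j+1}\ge2$.

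Suppose that the control of the mapping translating $X_j$ equals $b$ and the other control is zero. Then (3.4), (3.12) and Taylor's formula give
$$\|\Phi_t\varphi_j(s)-\varphi_j(s+b\varepsilon_j/4)\|\le C\big(\alpha_t+\varepsilon_j^2+\varepsilon_{j+1}^2\mathbf 1_{\{s>\ell_j-2\}}\big).\tag{3.13}$$

If both controls are zero, then $Fe_0=0$ gives $\|\Phi_te_0-e_0\|\le C\varepsilon_0^2$. This also holds when $k=0$. Write $\alpha=\alpha_m$. For $t\le m$, the mapping $\Phi_t$ is $(1-\eta\alpha)$-Lipschitz. So, as long as $t\le m$ and the controls have been zero,
$$\|x_t-e_0\|\le C\varepsilon_0^2/\alpha.\tag{3.14}$$

Finally, regard $\varphi'$ as an element of $X_k$. Then $\Gamma_k^*\varphi'=\varepsilon_k\varphi''+O(\varepsilon_k^2)$, so
$$\langle\Gamma_kx,\varphi'\rangle=-\varepsilon_k\|\varphi'\|^2+O\big(\varepsilon_k^2+\varepsilon_k\|x-e_k\|\big).$$
Since $\mathcal R(x)\ge\|\Gamma_kx\|$, there is $c_1\in(0,\frac18]$, depending only on $\varphi$, such that
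$$\varepsilon_k\le c_1\ \text{ and }\ \|x-e_k\|\le c_1\quad\Longrightarrow\quad\mathcal R(x)\ge c_1\varepsilon_k.\tag{3.15}$$

**Step 3. The case $q\ge3p/2$.** Take $k=0$, zero controls, and $\varepsilon_0=\nu\sqrt\alpha$ with a small constant $\nu>0$. By (3.14), $\|x_m-e_0\|\le c_1$. Hence $\|x_m\|\ge\frac12$, and (3.15) gives $\mathcal R(x_m)\ge cm^{-p/2}$.

**Step 4. The case $q<3p/2$.** Let $\nu\in(0,\frac14]$ be a small constant. The constants $C$ below do not depend on it. Put
$$\omega=\min\{K,\nu^8\}\,m^{-q},\qquad n=\Big\lfloor\frac{\nu}{\max\{\alpha,\omega\}}\Big\rfloor,\qquad b=\omega n.$$
Then $b\le\nu$ and $\alpha n\le\nu$. For small $\nu$ and large $m$, we also have
$$b\sqrt n=\omega n^{3/2}\ge\nu^{-2}.\tag{3.16}$$
Indeed, if $\omega\ge\alpha$, the left side is at least $(\nu/2)^{3/2}\nu^{-4}$. If $\omega<\alpha$, use that $\omega\alpha^{-3/2}\to\infty$.

Let $k\ge1$ be the largest integer with $2^{k-1}\le(\alpha n)^{-1/2}$, and set
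$$\varepsilon_j=2^j\nu\sqrt\alpha\quad(j<k),\qquad\varepsilon_k=\nu\sqrt{b\,\varepsilon_{k-1}}.$$
Then $k\le(\alpha n)^{-1/2}$ and $\nu/(2\sqrt n)<\varepsilon_{k-1}\le\nu/\sqrt n$.

We use consecutive stages $j=0,\dots,k-1$. In stage $j$, only the control of the mapping translating $X_j$ is nonzero. It rises from $0$ to $b$ in $n$ equal increments, stays at $b$ for $\lceil8/(b\varepsilon_j)\rceil$ steps, and returns to $0$ in $n$ equal decrements. In the last stage, the return is omitted.

Define $\ell_j$ as $\varepsilon_j/4$ times the sum of the control values in stage $j$. Then $\ell_j\ge2$, and the stage has $n_j\le2n+9/(b\varepsilon_j)$ steps. By (3.16),
$$\alpha\sum_{j<k}n_j\le C\Big(\sqrt{\alpha n}+\frac{\sqrt\alpha}{\nu b}\Big)\le C\sqrt\nu,\qquad\sum_{j<k}n_j\varepsilon_j^2\le C\Big(\nu^2+\frac{\nu}{b\sqrt n}\Big)\le C\nu^2.\tag{3.17}$$
Since $m\alpha_m$ is bounded below, the stages take at most $m/2$ steps when $\nu$ is small. Place them so that their last step produces $x_m$. Keep the controls zero before the stages and constant afterwards. Then (3.2) holds.

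Compare $x_t$ with the sequence that starts from $e_0$ and moves as on the left side of (3.13). In stage $j$ this sequence travels from $e_j$ to $\varphi_j(\ell_j)=e_{j+1}$. For $j<k-1$ we have $\varepsilon_{j+1}=2\varepsilon_j$. In the last stage, the indicator in (3.13) is nonzero on at most $9/(b\varepsilon_{k-1})$ steps. All $\Phi_t$ are nonexpansive, and $\alpha_t\le C\alpha$ during the stages. Hence (3.13), (3.14) and (3.17) give
$$\|x_m-e_k\|\le C\Big(\nu^2+\sqrt\nu+\frac{\varepsilon_k^2}{b\varepsilon_{k-1}}\Big)\le C\sqrt\nu.$$

Fix $\nu$ so small that (3.15) applies. Then, with $c$ now depending on $\nu$,
$$\mathcal R(x_m)\ge c\,(\omega\sqrt n)^{1/2}\ge c\min\{\omega^{1/4},\ \omega^{1/2}\alpha^{-1/4}\}\ge c\,m^{-\kappa(p,q)}.$$
Also $\|x_m\|\ge\frac12$. Since $e_k\perp e_0$ and $\|x_m-e_k\|\le\frac18$,
$$\langle Fx_m,x_m-\tilde x\rangle=\mu\bar\gamma\langle x_m-e_0,x_m\rangle\ge\mu\bar\gamma/2.\qquad\square$$

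**Remark 3.3.** The case $q=0$ explains the role of the increment condition on $\delta_m^i$ in [9]. It can be removed without losing strong convergence, but then no residual rate holds uniformly over problems and admissible parameters. The case of constant parameters shows that (e) is optimal. For $p<1$, the left side of (3.3) is bounded by a uniform $o(R^2)$ if $q>3p/2$, and it is not if $q<3p/2$.

**Remark 3.4.** The problems in Theorem 3.2 are infinite-dimensional and depend on $m$. We do not determine the best exponent in (d). Nor do we decide whether (b) is sharp when the $\delta_m^i$ are constant and $\sigma_m,\gamma_m$ oscillate freely.

## 4 Examples

Table 1 lists the exponents for harmonic steps. The row for (1.3) is obtained by combining that recursion with (3.7).

Table 1: Exponent of decay of $\mathcal R(x_m)$ under (P) with $p=1$ and (3.2).

| $q$ | $0$ | $1/2$ | $1$ | $5/4$ | $3/2$ | $2$ |
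|---|---|---|---|---|---|---|
| From (1.3) | $0$ | $0$ | $0$ | $1/8$ | $1/4$ | $1/2$ |
| Theorem 3.1 (optimal for $N\ge2$) | $0$ | $1/8$ | $1/4$ | $3/8$ | $1/2$ | $1/2$ |

**Example 4.1.** The lower bound on $\delta_m^i$ in (C2) cannot simply be omitted. On $\mathbb R$, take
$$B_1=B_2=0,\quad N=1,\quad S_1=0,\quad\mathbb D=I,\quad\mu=\beta=1,\quad g\equiv1,$$
with $\sigma_m=\gamma_m=\frac12$ and $\delta_m^1=2^{-m}$. Under (C1), the iterates are bounded and
$$x_{m+1}-1=(1-\alpha_m)(x_m-1)+O(2^{-m}).$$
Hence $x_m\to1$, although $\mathcal J=\{0\}$.

**Example 4.2.** For $N=2$, the exponent in Theorem 3.1(d) must tend to zero as $a\to0$. Assume (P) with $\alpha_1\mu\bar\gamma\le\frac14$. In this example, constants do not depend on $a$. Fix $\nu\in(0,1]$ with $\nu/\alpha_m\le m/8$ for all $m$. Given a large $m$, let $k$ be maximal with $a^{-k}\le\nu/\alpha_m$.

In $\mathbb R^{k+1}$ with basis $e_0,\dots,e_k$, let $P_j$ be the orthogonal projection onto $\mathbb R(e_j-e_{j+1})$ for $j<k$, and let $P_k$ be the projection onto $\mathbb Re_k$. Put
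$$S_1=I-\sum_{j\text{ even}}a^{k-j}P_j,\qquad S_2=I-\sum_{j\text{ odd}}a^{k-j}P_j,\qquad B_1=B_2=0.$$
This problem is of potential type, and $\mathcal J=\{0\}$. Choose $\mathbb A,\mathbb D,g,x_1,\sigma_t,\gamma_t,\delta_t^0$ as in Theorem 3.2. Each $\Phi_t$ is then affine with nonnegative coefficients.

At first take $\delta_t^1=\delta_t^2=a$. The zeroth coordinate satisfies
$$x_{t+1}(0)\ge\alpha_t\mu\bar\gamma+(1-\alpha_t\mu\bar\gamma-a^{k+1})x_t(0).$$
Since $a^{k+1}<\alpha_t/\nu$ for $t\le m$, we have $x_t(0)\ge c$ during this phase.

Finish with stages $j=0,\dots,k-1$ of lengths $\lceil a^{j-k}\rceil$, placed so that the last step produces $x_m$. Together they take at most $m/2$ steps. In stage $j$, give the mapping containing $P_j$ the parameter $\frac12$, and the other mapping the parameter $a$.

During this stage $\alpha_t\le Ca^k$. Hence the diagonal entries $j$ and $j+1$ of the linear part of $\Phi_t$ are at least $\max\{\frac12,1-Ca^{k-j}\}$, and its $(j+1,j)$ entry is at least $ca^{k-j}$. Sum over the step at which the transition from $j$ to $j+1$ occurs. Coordinate $j+1$ at the end of the stage is then at least $c_2$ times coordinate $j$ at its start, for a constant $c_2\in(0,1)$. Therefore
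$$\mathcal R(x_m)\ge x_m(k)\ge c\,c_2^{\,k}\ge c\,\alpha_m^{\,C/\ln(1/a)}.$$
So every valid exponent in (d) satisfies $\theta\le C/\ln(1/a)$.
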